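\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Send Now, Reveal Later: Gaussian Signaling under an Evolving Sensitivity Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon Stackelberg signaling in which the encoder's sensitivity changes over time, so that she wants the decoder informed at some stages and uninformed at others. The source has $n$ i.i.d.\ Gauss--Markov coordinates with positive process noise, the channel is white Gaussian with feedback, and the sensitivities are generic scalars. We prove that the value of the game is $n(V_0+V_1)+(2C+o(1))\log n$. Here $V_0$ is the value of noiseless persuasion, $V_1$ is the value of a convex cooperative power allocation, and $C$ is the total power price at the stages where previously sent data are revealed. Both terms are attained by sending data early under a secret sign and releasing the sign later. Affine encoders are optimal if $C=0$. If $C>0$, they are strictly suboptimal for $n=1$ and lose order $n$ for large $n$. For a source that is constant in time, we also find the long-block value with randomized encoders under arbitrary non-commuting sensitivity matrices.
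\end{abstract}

\begin{keyword}
Signaling games, Bayesian persuasion, Linear bias, Gauss--Markov sources.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A strategic sensor may want an estimator to be well informed at some times and poorly informed at others. Over a perfect link, it only has to choose when to speak. Over a noisy link with costly power, silence wastes channel uses that will be needed later. This raises the question of whether information can be delivered before it is disclosed, and at what price.

Communication between misaligned agents goes back to \cite{cs}, and its version with commitment to \cite{kg}. \cite{munif} considered a Gaussian game in which the encoder wants the estimate to follow a linear transformation of the state. With a scalar sensitivity $a$, she favors disclosure if $a>1/2$ and concealment if $a<1/2$. They solve the one-stage noisy game in the scalar and i.i.d.\ cases. They leave open both dynamic systems with an evolving mismatch and non-commuting matrices.

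Two neighboring dynamic problems are solved, and both have linear solutions. Without a noisy channel, linear encoders are optimal for Gauss--Markov sources under general quadratic costs \citep{sayin}. With a scalar Gaussian channel, feedback and an additive bias, they are optimal for scalar sources \citep{saritas}, as in the cooperative problem of \cite{bansal}. On long blocks, \cite{letreust} solve one-stage persuasion through a noisy channel for finite alphabets. In none of these problems does the encoder need to send information that the decoder should not yet use.

That need arises when channel noise is combined with a sensitivity that crosses $1/2$. Our first three results concern $n$ i.i.d.\ Gauss--Markov coordinates with positive process noise, a white channel with feedback, and scalar sensitivities outside a null set of ties.

\begin{enumerate}[wide]
\item We determine the value of the game up to $o(\log n)$ (Theorem~\ref{thm:main}). The leading term separates into a persuasion problem, which fixes when to reveal, and a cooperative problem, which fixes when to transmit. The second term is the energy of one key bit per release.

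\item The converse covers all nonlinear and randomized encoders. Any encoder within $O(\log n)$ of the value must split the decoder's belief into distant clusters before each release (Lemma~\ref{lem:clusters}). A sharp, dimension-free inequality then gives the cost of telling the clusters apart (Lemma~\ref{lem:bit}).

\item We give a necessary and sufficient condition for the scalar game to have an affine equilibrium (Theorem~\ref{thm:scalar}), and the exact condition for communication to collapse in every dimension (Corollary~\ref{cor:collapse}).

\item For a source that is constant in time and randomized encoders, we express the long-block value under arbitrary sensitivity matrices as a convex program (Theorem~\ref{thm:matrix}).
\end{enumerate}

Several tools are borrowed. Defeating an estimator with a one-bit key is an idea from distortion-based secrecy \citep{schieler,agarwal}. There the key is shared in advance, whereas here it must cross the channel. The entropy-power recursion is standard in sequential coding \citep{khina}. Lemma~\ref{lem:bit} adapts the drift perturbation of \cite{eldanlee} and \cite{lehec16}. It is related to the fact that one special bit has zero error exponent at capacity \citep{borade}. Gaussian mixtures appear as near-extremizers of entropy inequalities in \cite{els}. A tail perturbation like the one in Theorem~\ref{thm:scalar} was used by \cite{luli} for Witsenhausen's problem.

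\textbf{Notation.} Logarithms are natural, $y^t=(y_1,\dots,y_t)$, and $r^\pm=\max(\pm r,0)$. We write $\KL$ for relative entropy and $\EP(z|Y)=e^{2h(z|Y)/n}/(2\pi e)$ for the conditional entropy power of $z\in\mathbb{R}^n$. Asymptotic notation treats the model parameters as fixed. We use the standard bound
\begin{equation}
P(\mathcal{E})\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(\mathcal{E}))}.
\label{eq:ent}
\end{equation}

\section{Problem Formulation}
\label{sec:problem}
\subsection{System Model}
The game has stages $t=1,\dots,T$.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item \emph{Source:} $m_0=0$ and $m_t=g_tm_{t-1}+v_t\in\mathbb{R}^n$, with scalars $g_t\ne0$ and $v_t\sim\N(0,q_tI)$, $q_t>0$. Put $G_{j,k}=g_{j+1}\cdots g_k$, with $G_{k,k}=1$.
\item \emph{Encoding:} The input $x_t\in\mathbb{R}^n$ is a square-integrable Borel function of $m^t$, $y^{t-1}$ and private randomness.
\item \emph{Channel:} $y_t=x_t+w_t$, with $w_t\sim\N(0,\sigma_t^2I)$, $\sigma_t>0$. All noises and the private randomness are independent.
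\item \emph{Decoding:} The estimate $u_t$ is a Borel function of $y^t$, and $u_0=0$.
\end{enumerate}

\subsection{Objective Functions with Evolving Bias}
The decoder minimizes $\sum_t\E\|m_t-u_t\|^2$. The encoder minimizes
\[
\sum_t\E\big[\|a_tm_t-b_t-u_t\|^2+\rho_t\|x_t\|^2\big],
\]
where $a_t\in\mathbb{R}$, $b_t\in\mathbb{R}^n$ and $\rho_t>0$ are known. For $T=1$ this is the i.i.d.\ game of \cite{munif}.

\subsection{Stackelberg Equilibrium}
The encoder commits to her whole policy, and the decoder responds with $u_t=\E[m_t|y^t]$. Rescale the channel to unit noise and set
\[
\beta_t=2a_t-1,\quad c_t=\rho_t\sigma_t^2,\quad D_t=\tfrac1n\E\|m_t-u_t\|^2 .
\]
By orthogonality, the encoder's cost is the policy-independent constant $\sum_t\big((a_t-1)^2\E\|m_t\|^2+\|b_t\|^2\big)$ plus
\begin{equation}
J=\sum_t\big(n\beta_tD_t+c_t\E\|x_t\|^2\big).
\label{eq:J}
\end{equation}

\begin{defn}
The \emph{value} $J_n^*$ is the infimum of $J$ over all encoders. An encoder that attains it forms a \emph{Stackelberg equilibrium} (SE) with the decoder's response. An encoder is \emph{affine} if each $x_t$ is affine in $m^t$, $y^{t-1}$ and Gaussian private randomness.
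\end{defn}

\section{Noiseless Case: Bayesian Persuasion}
\label{sec:noiseless}
An error that is kept at the next stage changes the effective weight of today's error. Accordingly, define
\begin{equation}
\kappa_T=\beta_T,\qquad \kappa_t=\beta_t-g_{t+1}^2\kappa_{t+1}^- .
\label{eq:kappa}
\end{equation}
Call $t$ a \emph{disclosure stage} if $\kappa_t>0$ and a \emph{concealment stage} if $\kappa_t<0$. Through Section~\ref{sec:multi} we assume that there are \emph{no ties}, meaning $\kappa_t\neq0$ for all $t$. This excludes a null set of $(a_1,\dots,a_T)$. Terms with index $T+1$ are zero.

\begin{prop}[Disclosure schedule]
\label{prop:iron}
Let $V_0=-\sum_t\kappa_t^-q_t$ and $L_t=\frac1n\E\|u_t-g_tu_{t-1}\|^2$. Every encoder satisfies
\begin{equation}
\sum_t\beta_tD_t=V_0+\sum_t\big(\kappa_t^+D_t+\kappa_t^-L_t\big).
\label{eq:iron}
\end{equation}
With a noiseless and cost-free channel, the value is $nV_0$.
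\end{prop}
\begin{pf}
Orthogonality gives $L_t=g_t^2D_{t-1}+q_t-D_t$. Substituting $\beta_t=\kappa_t^+-\kappa_t^-+g_{t+1}^2\kappa_{t+1}^-$ and summing gives \eqref{eq:iron}. The last sum in \eqref{eq:iron} is nonnegative. It vanishes if $m_t$ is sent noiselessly at disclosure stages and nothing is sent otherwise. \hfill$\qed$
\end{pf}

\section{Noisy Case: Signaling Game}
\label{sec:noisy}
\subsection{A Cooperative Lower Bound}
For $s\in[1,\infty)^T$, let $N_0=0$ and
\begin{gather*}
\bar N_t=g_t^2N_{t-1}+q_t,\qquad N_t=\bar N_t/s_t,\\
F(s)=\sum_t\big(\kappa_t^+N_t+c_t(s_t-1)\big).
\end{gather*}
The \emph{innovation encoder}
\begin{equation}
x_t=\alpha_t(m_t-g_tu_{t-1}),\qquad\alpha_t^2=(s_t-1)/\bar N_t,
\label{eq:innov}
\end{equation}
has power $s_t-1$ per coordinate, $D_t=N_t$ and $L_t=\bar N_t-N_t$.

Each $N_t$ is a positive combination of exponentials of linear functions of $(\log s_k)_k$. Hence $F$ is strictly convex and coercive in these variables. From now on, $s$, $N_t$ and $\bar N_t$ refer to its unique minimizer, and
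\[
V_1=\min F,\qquad V=V_0+V_1.
\]
Put $\omega_t=g_t^2N_{t-1}/\bar N_t\in[0,1)$ and $\theta_t=\kappa_t^+N_t+\omega_{t+1}\theta_{t+1}$. Then $\partial F/\partial\log s_t=c_ts_t-\theta_t$, so
\begin{equation}
\theta_t\le c_ts_t,\quad\text{with equality if }s_t>1.
\label{eq:kkt}
\end{equation}

\begin{defn}[Release stages]
For a disclosure stage $t$, let $t'$ be the previous disclosure stage, or $0$ if there is none. We call $t$ a \emph{release stage} if $s_k>1$ for some $k$ with $t'<k<t$. The set of release stages is $\Rel$.
\end{defn}

A concealment stage $k$ with no later disclosure stage has $\theta_k=0$, hence $s_k=1$. So $\Rel=\emptyset$ exactly when $s_k=1$ at every concealment stage. In that case the encoder \eqref{eq:innov} costs $nV$.

We measure the excess cost of an arbitrary encoder by three deficits. Let $h_0=0$,
\[
h_t=\frac n2\log\frac{\EP(m_t|y^t)}{N_t},\quad
\bar h_t=\frac n2\log\frac{\EP(m_t|y^{t-1})}{\bar N_t},
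\]
and define
\begin{align*}
\Lambda_t&=\E\KL\big(P_{m_t|y^t}\,\|\,\N(u_t,N_tI)\big),\\
K_t&=\E\KL\big(P_{y_t|y^{t-1}}\,\|\,\N(0,s_tI)\big),\\
E_t&=\bar h_t-\omega_th_{t-1}.
\end{align*}
All are finite, because the process noise is nondegenerate and the power is finite.

\begin{lem}[Excess cost]
\label{lem:excess}
The three deficits are nonnegative, and
\begin{multline}
J-nV\ge\sum_t\big(2\kappa_t^+N_t\Lambda_t+2\theta_tE_t\\
+2c_ts_tK_t+n\kappa_t^-L_t\big).
\label{eq:excess}
\end{multline}
In particular, $J_n^*\ge nV$.
\end{lem}
\begin{pf}
The conditional entropy power inequality and convexity of the exponential give
\begin{equation}
e^{2\bar h_t/n}\ge\omega_te^{2h_{t-1}/n}+1-\omega_t\ge e^{2\omega_th_{t-1}/n},
\label{eq:epi}
\end{equation}
so $E_t\ge0$. Expanding $\Lambda_t$ gives $n(D_t-N_t)=2N_t(\Lambda_t+h_t)$. Next,
\begin{align*}
\bar h_t-h_t+\tfrac n2\log s_t&=I(m_t;y_t|y^{t-1})\\
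&\le h(y_t|y^{t-1})-h(w_t).
\end{align*}
Expanding $K_t$ turns this into
\[
\E\|x_t\|^2-n(s_t-1)\ge2s_t(\bar h_t-h_t+K_t).
\]
We also have $c_ts_t(\bar h_t-h_t)\ge\theta_t(\bar h_t-h_t)$. This follows from \eqref{eq:kkt}, because $\bar h_t-h_t\ge0$ when $s_t=1$. Insert these relations in \eqref{eq:J} and \eqref{eq:iron}. By the recursion for $\theta_t$, the entropy terms add up to
\[
2\sum_t\big(\kappa_t^+N_th_t+\theta_t(\bar h_t-h_t)\big)=2\sum_t\theta_tE_t ,
\]
which proves \eqref{eq:excess}. \hfill$\qed$
\end{pf}

\subsection{Scalar Case}
\begin{thm}[Affine equilibria]
\label{thm:scalar}
Let $n=1$ and assume no ties. An affine SE exists if and only if $\Rel=\emptyset$.
\end{thm}
\begin{pf}
If $\Rel=\emptyset$, then \eqref{eq:innov} attains the bound of Lemma~\ref{lem:excess}. Conversely, suppose that an affine encoder is optimal.

\noindent\emph{Step 1: First-order conditions.}
Let $d_k=g_k^2D_{k-1}+q_k$ and $\hat s_k=d_k/D_k$. The system is jointly Gaussian, so $1\le\hat s_k\le1+\E x_k^2$. The innovation encoder with $\alpha_k^2=(\hat s_k-1)/d_k$ has the same errors and uses no more power. It is therefore optimal too, and we work with it. Define backwards
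\[
\lambda_k=\beta_k+g_{k+1}^2\Pi_{k+1},\qquad \Pi_k=c_k\alpha_k^2+\lambda_k/\hat s_k^2 .
\]
Given $e=m_t-g_tu_{t-1}$, the expected value of $\sum_{k\ge t}(\beta_k(m_k-u_k)^2+c_kx_k^2)$ is $\Pi_te^2$ plus a constant. Differentiating $D_k=d_k/(1+\alpha_k^2d_k)$ gives
\begin{equation}
\partial J/\partial(\alpha_k^2)=d_k\big(c_k-\lambda_kd_k/\hat s_k^2\big).
\label{eq:deriv}
\end{equation}
Hence $\Pi_kd_k=c_k\hat s_k$ whenever $\alpha_k\ne0$.

\noindent\emph{Step 2: A concealed alarm.}
Fix a concealment stage $t$. Let $r$ be the next disclosure stage, or $T+1$ if there is none. For large $\tau$, let $\mathcal{T}=\{|e|>\tau\sqrt{d_t}\}$ and $p=\Prob(\mathcal{T})$. On $\mathcal{T}$, replace $x_t$ by $(\tau+1)\sqrt{\hat s_t}+\sqrt\tau$. Both players observe the alarm $\mathcal{A}=\{y_t>(\tau+1)\sqrt{\hat s_t}\}$.

We specify the rest of the encoder together with a nominal decoder. Off $\mathcal{A}$, both continue their original linear recursions. On $\mathcal{A}$, the encoder is silent after $t$, except that $x_r=\sqrt\tau\operatorname{sign}(e)$. The nominal decoder then outputs $G_{t-1,k}u_{t-1}$ at stages $k\ge t$, and adds $G_{t,k}\tau\sqrt{d_t}\operatorname{sign}(y_r)$ when $k\ge r$.

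False and missed alarms have probability $O(pe^{-\tau/2})$. They contribute $O(\tau^2pe^{-\tau/2})=o(p)$ to all second moments. On $\mathcal{T}\cap\mathcal{A}$, the nominal mean squared error is $G_{t,k}^2d_t\tau^2+o(\tau^2)$ for $k<r$ and $O(1)$ for $k\ge r$. By \eqref{eq:kappa}, $\sum_{t\le k<r}\beta_kG_{t,k}^2=\kappa_t$. The cost with the nominal decoder thus changes by
\begin{equation}
p\tau^2\big(c_t\hat s_t+\kappa_td_t-\Pi_td_t+o(1)\big).
\label{eq:change}
\end{equation}

\noindent\emph{Step 3: The decoder's actual response.}
Some weights are negative, so we must show that the best response improves on the nominal decoder by only $o(p\tau^2)$. Let $\epsilon$ be the nominal error at a stage $k\ge t$. The improvement is $\E[(\E[\epsilon|y^k])^2]$. Split $\epsilon$ according to $\mathcal{T}$ and $\mathcal{A}$.

False and missed alarms contribute $o(p)$. The part on $\mathcal{T}\cap\mathcal{A}$ has zero conditional mean for $k<r$, by symmetry, and second moment $O(p)$ for $k\ge r$.

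On $\mathcal{T}^c\cap\mathcal{A}^c$ the system is unchanged. Conditioning also on $\one_{\mathcal{T}}$ bounds the contribution of this part by
\[
\E\big[(\E[\epsilon\one_{\mathcal{T}^c}|y^k])^2/(1-\varrho)\big],\qquad\varrho=\Prob(\mathcal{T}|y^k),
\]
computed in the original system. There $\epsilon$ is centered and independent of $y^k$, so $\E[\epsilon\one_{\mathcal{T}^c}|y^k]=-\E[\epsilon\one_{\mathcal{T}}|y^k]$. By Cauchy--Schwarz, the region $\varrho\le1/\tau$ contributes at most $\E[\epsilon^2\one_{\mathcal{T}}]/(\tau-1)=O(p\tau)$. The remaining region contributes at most $D_k\Prob(\varrho>1/\tau)\le D_kp\tau$. So \eqref{eq:change} is also the change in $J$.

\noindent\emph{Step 4: Conclusion.}
Optimality now forces
\begin{equation}
(\Pi_t+\kappa_t^-)d_t\le c_t\hat s_t
\label{eq:noalarm}
\end{equation}
at each concealment stage. By Step 1, $\alpha_t=0$ at those stages.

Let $\tilde\lambda_k$ and $\tilde\Pi_k$ be defined as in Step 1, with $\kappa_k^+$ in place of $\beta_k$. Backward induction gives $\tilde\Pi_k=\Pi_k+\kappa_k^-$, with $\tilde\lambda_k=\lambda_k$ at disclosure stages and $\tilde\lambda_k=\tilde\Pi_k$ at concealment stages. The derivatives of $F$ at $\hat s$ are given by \eqref{eq:deriv} with $\tilde\lambda_k$. They agree with those of $J$ at disclosure stages, and they are nonnegative at concealment stages by \eqref{eq:noalarm}.

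Thus $\hat s$ satisfies the first-order conditions for minimizing $F$. The map $(\alpha_k^2)\mapsto(\log\hat s_k)$ is a diffeomorphism of the closed orthant, so convexity gives $\hat s=s$. Hence $\Rel=\emptyset$. \hfill$\qed$
\end{pf}

\begin{cor}[Collapse threshold]
\label{cor:collapse}
Assume no ties, and let $\Sigma_t$ be the variance of a coordinate of $m_t$. For every $n$, the silent encoder is an SE if and only if
\[
\rho_t\sigma_t^2\ge\Sigma_t\sum_{k\ge t}G_{t,k}^2\kappa_k^+\quad\text{for all }t.
\]
\end{cor}
\begin{pf}
The condition is \eqref{eq:kkt} at $(1,\dots,1)$. If it holds, silence costs $nV$ and is optimal. If it fails, silence costs more than $nV$. When $\Rel=\emptyset$, it is then beaten by \eqref{eq:innov}. When $\Rel\neq\emptyset$, Theorem~\ref{thm:scalar} gives a better scalar encoder, which we use on one coordinate. \hfill$\qed$
\end{pf}

For $T=1$ this is the threshold of \cite{munif}.

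\subsection{Multidimensional Signaling}
\label{sec:multi}
When $\Rel\ne\emptyset$, the lower bound asks the encoder to transmit at concealment stages without moving the estimate. A secret sign makes this possible.

\begin{prop}[One-bit keys]
\label{prop:mirror}
There are deterministic encoders with $J\le nV+2\sum_{t\in\Rel}c_t\log n+O(1)$.
\end{prop}
\begin{pf}
For $t\in\Rel$, let the key be the sign of the last coordinate of $v_{t'+1}$. Set $S_k$ equal to this key for $t'<k<t$, and put $S_k=1$ at all other stages. The last channel coordinate carries the key with amplitude $\sqrt{2\log n}$ at stage $t$, and is otherwise unused. On the first $n-1$ coordinates, send
\begin{align*}
x_k&=S_k\alpha_k(m_k-g_k\hat m_{k-1}),\\
\hat m_k&=g_k\hat m_{k-1}+\alpha_kN_kS_ky_k,\qquad\hat m_0=0,
\end{align*}
with $\alpha_k$ from \eqref{eq:innov}.

Consider these $n-1$ coordinates. The vectors $S_kw_k$ are independent standard Gaussians, independent of the source and the keys. So the $S_ky_k$ are the outputs of an innovation encoder, and $\hat m_k$ is its Kalman estimate. These outputs are independent centered Gaussians. By symmetry, the $y_k$ are independent of the keys. Therefore
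\[
u_k=\sum_{j\le k}G_{j,k}\,\alpha_jN_j\,y_j\,\E[S_j|y^k].
\]
A key has conditional mean zero until it is sent. Hence $u_k=g_ku_{k-1}$ at concealment stages. Once sent, a key has mean squared error at most $4\Prob(\N(0,1)>\sqrt{2\log n})\le2/n$.

The last source coordinate contributes $O(1)$. Thus $nD_k\le nN_k+O(1)$ at disclosure stages and $nL_k=O(1)$ at concealment stages. Adding the energy and using \eqref{eq:iron} proves the claim. \hfill$\qed$
\end{pf}

At a release stage the encoder may already be sending a signal of energy proportional to $n$. One could hope to embed the key in that signal at little extra cost. The next lemma limits this possibility. Its constant does not depend on the dimension, and the input may be singular.

\begin{lem}[Cost of one reliable bit]
\label{lem:bit}
Fix $s\ge1$ and $\eta>0$. There is $C_0>0$, depending only on $s$ and $\eta$, with the following property. Let $p_0,p_1$ be convolutions of arbitrary laws on $\mathbb{R}^n$ with $\N(0,I)$, and let $k_j=\KL(p_j\|\N(0,sI))$. Then
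\[
\int\min(p_0,p_1)\ge C_0\exp\Big(-(1+\eta)\,s\,\frac{k_0+k_1}2\Big).
\]
\end{lem}
\begin{pf}
We may assume that the $k_j$ are finite and the inputs bounded. Indeed, conditioning an input on a ball of probability $\pi$ moves $p_j$ by at most $1-\pi$ in total variation. It leaves a divergence of at most $(k_j+\log2)/\pi$, and we can let $\pi\to1$.

Rescale by $1/\sqrt s$ and write $p_j=e^{f_j}\mu$, where $\mu=\N(0,I)$. The function $f_j(y)+(s-1)\|y\|^2/2$ is a log-Laplace transform, so it is convex.

Let $W$ be a Brownian motion on $[0,1]$. For an adapted square-integrable drift $\psi$, put
\[
X(\psi)=W_1+\int\psi,\qquad\mathcal{I}(\psi)=\int\psi\cdot dW+\frac12\int\|\psi\|^2 .
\]
Girsanov's theorem, with localization and Fatou's lemma, gives for continuous $\Phi\ge0$
\begin{equation}
\E\big[\Phi(X(\psi))e^{-\mathcal{I}(\psi)}\big]\le\int\Phi\,d\mu .
\label{eq:girs}
\end{equation}
Let $\psi_j$ be the F\"ollmer drift of $p_j$. It is the feedback drift $\nabla_y\log\E e^{f_j(y+W_{1-r})}$ at time $r$ and position $y$. For bounded inputs it is uniformly Lipschitz in $y$, so both drifts can be built on the same $W$. They satisfy \citep{lehec13}
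\begin{gather*}
X(\psi_j)\sim p_j,\qquad f_j(X(\psi_j))=\mathcal{I}(\psi_j),\\
\psi_j(1)=\nabla f_j(X(\psi_j)),\qquad\E\textstyle\int\|\psi_j\|^2=2k_j .
\end{gather*}

Let $\psi=(\psi_0+\psi_1)/2$ and $\delta_j=\psi-\psi_j$. The variable $R=\int\|\delta_j\|^2$ does not depend on $j$, and $\E R\le k_0+k_1$. Put
\[
M_j=\psi_j(1)\cdot\int\delta_j-\int\psi_j\cdot\delta_j-\int\delta_j\cdot dW .
\]
Use the tangent inequality for $f_j+(s-1)\|\cdot\|^2/2$ at $X(\psi_j)$, together with $\|\int\delta_j\|^2\le R$. For every real $\lambda$, this gives
\begin{equation}
f_j\big(X(\psi_j+\lambda\delta_j)\big)-\mathcal{I}(\psi_j+\lambda\delta_j)\ge\lambda M_j-\tfrac s2\lambda^2R .
\label{eq:tangent}
\end{equation}
We apply \eqref{eq:girs} and \eqref{eq:tangent} twice. With $\Phi=e^{f_j}$ they give $\E e^{\lambda M_j-s\lambda^2R/2}\le1$. Taking $\lambda=-z/(s\bar R)$ for constants $z,\bar R>0$ yields
\[
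\Prob(M_j\le-z,\ R\le\bar R)\le e^{-z^2/(2s\bar R)} .
\]
With $\Phi=\min(e^{f_0},e^{f_1})$ and $\lambda=1$ they give
\[
\int\min(p_0,p_1)\ge\E e^{\min(M_0,M_1)-sR/2}.
\]

Take $\bar R=(1+\eta)(k_0+k_1+1)$. Markov's inequality gives $\Prob(R\le\bar R)\ge\nu:=\eta/(1+\eta)$. With $z^2=2s\bar R\log(4/\nu)$, the overlap is therefore at least $(\nu/2)e^{-z-s\bar R/2}$. Finally, $z\le\eta s\bar R/2+\eta^{-1}\log(4/\nu)$. This proves the bound with $(1+\eta)^2$ in place of $1+\eta$, which suffices because $\eta$ is arbitrary. \hfill$\qed$
\end{pf}

\begin{rem}
The factor $s$ is sharp. For the scalar inputs $\pm a$ with $a\to\infty$, we have $k_j=a^2/(2s)+O(1)$, and the overlap is $e^{-(1+o(1))a^2/2}$.
\end{rem}

It remains to show that every good encoder has a bit to send. The next two lemmas do this. Fix $t\in\Rel$ and write
\[
Y=y^{t-1},\qquad z=m_t-G_{t',t}u_{t'} .
\]
Given $Y$, the vector $z$ is a translate of $m_t$. Let $Z\sim\N(0,I)$ be independent of the game, and put
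\[
\bar D=G_{t',t}^2N_{t'}+\sum_{t'<k\le t}G_{k,t}^2q_k .
\]
This is what $\bar N_t$ would be if $s_k=1$ for all $t'<k<t$. Since $t\in\Rel$, we have $\bar D>\bar N_t$.

\begin{lem}[Near-optimal encoders]
\label{lem:rigid}
Consider encoders with $J\le nV+e_n$, where $e_n=o(n)$ along a sequence $n\to\infty$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\|z\|^2/n\to\bar D$ in $L^1$, and $\E\|\E[z|Y]\|^2=o(n)$;
\item $\EP(z|Y)\to\bar N_t$;
\item $\EP(z+\sqrt aZ|Y)\le\EP(z|Y)+a\big(1+O(e_n/n)\big)$, uniformly in $a\ge0$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $\hat s_k=e^{2I(m_k;y_k|y^{k-1})/n}$, so that $\hat s_k\le1+\E\|x_k\|^2/n$. The entropy power inequality gives inductively $D_k\ge\EP(m_k|y^k)\ge N_k(\hat s)$. By \eqref{eq:iron},
\[
J/n\ge V_0+F(\hat s)+\sum_k\kappa_k^+\big(D_k-N_k(\hat s)\big).
\]
Hence $\hat s\to s$. At disclosure stages, both $D_k$ and $\EP(m_k|y^k)$ tend to $N_k$. Since $\EP(z|Y)=\hat s_t\EP(m_t|y^t)$, this proves (ii).

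The vector $z$ is $G_{t',t}(m_{t'}-u_{t'})$ plus independent Gaussian noise, so $\E\|z\|^2/n\to\bar D$. Its divergence from $\N(0,\bar DI)$ is zero if $t'=0$. Otherwise it is at most $\Lambda_{t'}$, which is $o(n)$ by \eqref{eq:excess}. By \eqref{eq:ent} and the exponential concentration of $\chi^2_n/n$, we get $\|z\|^2/n\to\bar D$ in probability. Convergence of the means upgrades this to $L^1$. Moreover,
\[
\E[z|Y]=\sum_{t'<k<t}G_{k,t}(u_k-g_ku_{k-1}),
\]
and $nL_k=O(e_n)$ at these stages. This proves (i).

\cite{costa} proved that the entropy power of $\xi+\sqrt aZ$ is concave in $a\geq 0$ when $\xi$ is independent of $Z$. Geometric means preserve concavity, so $\phi(a)=\EP(g_tm_{t-1}+\sqrt aZ|Y)$ is concave. The second inequality in \eqref{eq:epi} gives
\begin{align*}
\phi(q_t)-\phi(0)-q_t&\le\bar N_t\big(e^{2\bar h_t/n}-e^{2\omega_th_{t-1}/n}\big)\\
&\le2\phi(q_t)E_t/n .
\end{align*}
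Since $\theta_t>0$, \eqref{eq:excess} gives $E_t=O(e_n)$. So the slope of $\phi$ beyond $q_t$ is at most $1+O(e_n/n)$, which is (iii). \hfill$\qed$
\end{pf}

\begin{lem}[The belief splits]
\label{lem:clusters}
Suppose that $J\le nV+O(\log n)$. Fix $\eta\in(0,1/10)$ and let $\tau^2=n^{1-\eta}$. There is $M=M(\eta)$ such that the following holds with probability $1-o(1)$ over $Y$. There are at most $M$ sets $C_i\subset\mathbb{R}^n$, at pairwise distance at least $\tau/2$, whose probabilities $\pi_i=\Prob(m_t\in C_i|Y)$ satisfy
\[
\eta/M\le\pi_i\le\tfrac12+2\eta,\qquad\sum_i\pi_i\ge1-3\eta .
\]
\end{lem}
\begin{pf}
\emph{Step 1: A very noisy look removes the excess variance.}
Let $\xi=z+\tau Z$, and let $\xi'$ be a second look at the same $z$ with independent noise. Put
\[
H=\E[z|Y,\xi]/\sqrt n,\qquad\mathcal{V}=\tfrac1n\tr\operatorname{Cov}(z|Y,\xi),
\]
and define $H'$ from $\xi'$ in the same way. By Lemma~\ref{lem:rigid},
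\[
I(z;\xi|Y)\le\frac{n(\bar N_t+o(1))}{2\tau^2}+O(\log n).
\]
The derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error \citep{guo}, and this error is nonincreasing. Hence $I(z;\xi|Y)\ge n\E\mathcal{V}/(2\tau^2)$. Since $\tau^2\log n=o(n)$, we obtain $\E\mathcal{V}\le\bar N_t+o(1)$.

On the other hand, $I(z;\xi,\xi'|Y)\le\E\|z\|^2/\tau^2=o(n)$. So $\EP(z|Y,\xi)$ and $\EP(z|Y,\xi,\xi')$ both tend to $\bar N_t$. The Gaussian maximum-entropy bound now has two consequences.

First, $\E\log\mathcal{V}\ge\log\bar N_t-o(1)$. The nonnegative variable $\mathcal{V}/\bar N_t-1-\log(\mathcal{V}/\bar N_t)$ thus has vanishing mean, and $\mathcal{V}\to\bar N_t$ in $L^1$. By Lemma~\ref{lem:rigid}(i),
\[
\|H\|^2=\E\big[\|z\|^2/n\,\big|\,Y,\xi\big]-\mathcal{V}\to\bar D-\bar N_t>0
\]
in $L^1$. Second, the error per coordinate given both looks is at least $\bar N_t-o(1)$. The second look therefore improves the error by $o(1)$, and orthogonality gives $\E\|H-H'\|^2\to0$.

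Let $U=H/\|H\|$ and $U'=H'/\|H'\|$, using a fixed unit vector in place of $0/0$. By the above and Lemma~\ref{lem:rigid}(i), there is $\delta_n\to0$ such that, with probability $1-o(1)$,
\[
\|\E[U|Y]\|\le\delta_n,\qquad\E\big[\|U-U'\|\,\big|\,Y\big]\le\delta_n .
\]
Fix such a $Y$ and condition on it from now on.

\noindent\emph{Step 2: Balanced labels.}
Let $U''$ be an independent copy of $U$, and let $\ell=\eta/3$. Draw $\zeta\sim\N(0,I)$ and $\vartheta$ uniform on $[0,1]$, independently. Give $U$ the label $j=\lfloor\zeta\cdot U/\ell+\vartheta\rfloor$, and define $j'$ and $j''$ likewise. Averaged over $(\zeta,\vartheta)$, the three quantities
\begin{gather*}
\Prob\big(|\zeta\cdot U|>2/\sqrt\eta\big),\qquad\Prob(j\ne j'),\\
\E\big[\|U-U''\|^2\one_{j=j''}\big]
\end{gather*}
are at most $\eta/4$, $\delta_n/\ell$ and $2\ell$, respectively. The last bound uses $\Prob(|\zeta\cdot d|\le\ell)\le\ell/\|d\|$. Fix $(\zeta,\vartheta)$ for which each quantity is at most four times its bound.

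A set of $M(\eta)$ labels then carries probability at least $1-\eta$. Suppose that a label $i$ had probability $p\ge\frac12+\eta$. Since $U$ is a unit vector, $\|\E[U\one_{j=i}]\|\le1-p+\delta_n$. The third quantity would then be at least
\[
2p^2-2(1-p+\delta_n)^2\ge4\eta-o(1)>8\ell .
\]
So for large $n$, every label has probability below $\frac12+\eta$.

\noindent\emph{Step 3: Separation.}
The function $z\mapsto\Prob(j=i|z)$ is $1/\tau$-Lipschitz, because $j$ depends only on $z+\tau Z$. Hence the sets $C_i=\{z:\Prob(j=i|z)\ge3/4\}$ are at pairwise distance at least $\tau/2$. Also, $\Prob(z\notin C_j)\le4\Prob(j\ne j')=o(1)$. Keep the sets of the $M$ labels above, discard those of probability below $\eta/M$, and translate from $z$ to $m_t$. \hfill$\qed$
\end{pf}

We can now prove the main result.

\begin{thm}[Value of the game]
\label{thm:main}
In the model of Section~\ref{sec:problem} with no ties, as $n\to\infty$,
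\begin{equation}
J_n^*=n(V_0+V_1)+\Big(2\sum_{t\in\Rel}\rho_t\sigma_t^2+o(1)\Big)\log n .
\label{eq:main}
\end{equation}
The same expansion holds if only deterministic encoders are allowed. Moreover:
\begin{enumerate}[label=\textbf{\arabic*.}]
\item If $\Rel=\emptyset$, then $J_n^*=nV$ for every $n$, and the linear encoder \eqref{eq:innov} is an SE.
\item If $\Rel\ne\emptyset$, there is $\delta>0$ such that, for all large $n$, every affine encoder has $J\ge J_n^*+\delta n$.
\end{enumerate}
\end{thm}
\begin{pf}
Proposition~\ref{prop:mirror} gives the upper bound in \eqref{eq:main} with deterministic encoders. Part 1 follows from Lemma~\ref{lem:excess}. For the lower bound, take encoders with $J\le J_n^*+1$, so that $J\le nV+O(\log n)$. By \eqref{eq:excess}, it suffices to prove
\begin{equation}
s_tK_t\ge(1-o(1))\log n\quad\text{for each }t\in\Rel .
\label{eq:goal}
\end{equation}

\noindent\emph{Step 1: The output identifies the cluster.}
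Fix $t\in\Rel$ and $\eta\in(0,1/10)$. Let $\Lambda(y^t)$ be the divergence whose mean is $\Lambda_t$. By \eqref{eq:excess}, $\Lambda_t=O(\log n)$. So with probability $1-o(1)$, the history $Y$ satisfies both $\E[\Lambda(y^t)|Y]\le n^\eta$ and the conclusion of Lemma~\ref{lem:clusters}. Fix such a $Y$, and let $p_i$ be the density of $y_t$ given $Y$ and $m_t\in C_i$.

Let $i\ne j$. By Gaussian concentration, $\N(u_t,N_tI)$ gives mass at most $e^{-\tau^2/(32N_t)}$ to at least one of $C_i$ and $C_j$. By \eqref{eq:ent},
\[
\min_{l\in\{i,j\}}\Prob(m_t\in C_l|y^t)\le\frac{32N_t\big(\Lambda(y^t)+\log2\big)}{\tau^2}.
\]
Averaging over $y_t$ gives
\[
\frac\eta M\int\min(p_i,p_j)\le\int\min(\pi_ip_i,\pi_jp_j)=O(n^{-1+2\eta}).
\]

\noindent\emph{Step 2: The cost of identification.}
The noise $w_t$ is independent of $(Y,m_t,x_t)$, so Lemma~\ref{lem:bit} applies to $p_i$ and $p_j$. Let $k_i=\KL(p_i\|\N(0,s_tI))$. For large $n$ and all $i\ne j$,
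\[
s_t(k_i+k_j)/2\ge\Gamma:=(1-3\eta)\log n .
\]
Let $k_1$ be the smallest of the $k_i$, and let $d=(\Gamma-s_tk_1)^+\le\Gamma$. Then $s_tk_1\ge\Gamma-d$, and $s_tk_i\ge\Gamma+d$ for $i\ne1$. Consequently,
\begin{align*}
s_t\sum_i\pi_ik_i&\ge\Gamma\sum_i\pi_i+d\Big(\sum_i\pi_i-2\pi_1\Big)\\
&\ge(1-10\eta)\Gamma .
\end{align*}
Conditioning on a variable with at most $M+1$ values raises the average divergence by at most $\log(M+1)$. Hence
\[
\KL\big(P_{y_t|Y}\|\N(0,s_tI)\big)\ge\sum_i\pi_ik_i-\log(M+1).
\]
Average over $Y$, let $n\to\infty$, and then let $\eta\to0$. This proves \eqref{eq:goal}.

\noindent\emph{Step 3: Affine encoders.}
If part 2 failed, affine encoders would achieve $J\le nV+o(n)$ along a subsequence. Fix $t\in\Rel$. Given $Y$, the vector $z$ is then Gaussian. Its covariance is deterministic, with eigenvalues $\mu_i\in[0,\Sigma_t]$ whose average tends to $\bar D$ by Lemma~\ref{lem:rigid}(i). For fixed $a>0$,
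\[
\EP(z+\sqrt aZ|Y)=\prod_i(a+\mu_i)^{1/n}\ge a+\frac1n\sum_i\mu_i-\frac{\Sigma_t^2}{2a}.
\]
Parts (ii) and (iii) of that lemma give $\bar D\le\bar N_t+\Sigma_t^2/(2a)$. For large $a$, this contradicts $\bar D>\bar N_t$. \hfill$\qed$
\end{pf}

\subsection{Non-Commuting Sensitivities}
For a source that does not evolve, delayed keys also handle arbitrary matrices, to first order. In this subsection only, $m$ consists of $n$ independent copies of a vector $\N(0,\Sigma_m)$ in $\mathbb{R}^d$, with $\Sigma_m\succ O$, and is constant in time. At stage $t$, the sensitivity on each copy is an arbitrary matrix $A_t\in\mathbb{R}^{d\times d}$. The encoder has $n$ uses of a Gaussian vector channel with noise covariance $\Sigma_{w,t}\succ O$ and water-filling capacity $\mathsf{C}_t(P)$.

Let $D_t$ be the error covariance matrix and $P_t$ the power, both averaged over copies. Up to a policy-independent constant, the cost per copy is
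\begin{equation}
\sum_t\Big(\tr\big((A_t+A_t^\top-I)D_t\big)+\rho_tP_t\Big).
\label{eq:matcost}
\end{equation}

\begin{thm}[Constant source]
\label{thm:matrix}
With or without feedback, the infimum of \eqref{eq:matcost} over randomized encoders converges as $n\to\infty$. The limit is the minimum of \eqref{eq:matcost} subject to $P_t\ge0$ and the convex constraints
\begin{gather*}
\Sigma_m=D_0\succeq D_1\succeq\dots\succeq D_T\succ O,\\
\frac12\log\frac{\det\Sigma_m}{\det D_t}\le\sum_{k\le t}\mathsf{C}_k(P_k)\quad\text{for all }t .
\end{gather*}
\end{thm}
\begin{pf}
Error covariances decrease with time, and $I(m;y^t)/n$ lies between the two sides of the last constraint. This gives the converse.

For achievability, take a feasible point and raise every $P_t$ slightly. Choose rates $R_t>\frac12\log(\det D_{t-1}/\det D_t)$ with $\sum_{k\le t}R_k<\sum_{k\le t}\mathsf{C}_k(P_k)$ for all $t$. The soft covering lemma \citep{cuff} states that a random codebook with rate above the mutual information reproduces the i.i.d.\ output law of a memoryless channel, up to $o(1)$ in expected total variation. So there are codebooks of rate $R_t$ for which a uniform codeword $\chi_t$, plus noise $\N(0,D_t)^{\otimes n}$, is within $o(1)$ of $\N(0,D_{t-1})^{\otimes n}$. After replacing a vanishing fraction of codewords by zero, we may assume $\|\chi_t\|^2=O(n)$. By symmetry, the approximation also holds for $S_t\chi_t$, where $S_t$ is a fair sign.

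Consider the following sum of independent terms:
\[
\tilde m=\sum_kS_k\chi_k+Z_T,\qquad Z_T\sim\N(0,D_T)^{\otimes n}.
\]
By backward induction, $\sum_{k>t}S_k\chi_k+Z_T$ is within $o(1)$ of $\N(0,D_t)^{\otimes n}$ for each $t\ge0$. The encoder draws the indices and signs from their conditional law given $\tilde m=m$, as in the likelihood encoder of \cite{song}. She sends the indices in order as one stream, using reliable channel codes at rates close to capacity. She sends $S_t$ at stage $t$. By the choice of rates, $\chi_t$ has been delivered by then.

Suppose first that the source is $\tilde m$. Given all the indices and $S_1,\dots,S_t$, its conditional mean is $\sum_{k\le t}S_k\chi_k$, and $y^t$ adds nothing to this information. The decoder can compute that sum from $y^t$ with probability $1-o(1)$. Hence the error covariance tends to $D_t$.

The joint laws of source and outputs under $m$ and $\tilde m$ differ by $o(1)$ in total variation. Under both, the source divided by $\sqrt n$ has bounded fourth moment. By truncation, the normalized minimum mean squared errors differ by $o(1)$ in every direction of $\mathbb{R}^d$. So the error covariance also tends to $D_t$ for the true source. \hfill$\qed$
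\end{pf}

\section{Numerical Illustration}
\label{sec:numerical}
Let $T=2$ and $a_1<1/2<a_2$, so the encoder first conceals and then discloses. Evaluating \eqref{eq:kkt} at $s_1=1$ shows that $\Rel=\{2\}$ exactly when
\[
c_1<g_2^2q_1\min\Big\{\beta_2,\sqrt{\beta_2c_2/(g_2^2q_1+q_2)}\Big\}.
\]
With a common power price $\rho$, this holds for all small $\rho$. Affine encoders thus fail whenever power is cheap, although they are optimal in the noiseless game.

Take $a_1=0$, $a_2=1$, $g_2=q_1=1$, $q_2=0.06$ and $c_1=c_2=1/1600$. Then $V_0=-1$, $s=(10,16)$ and $V_1=0.025$. Theorem~\ref{thm:main} gives
\[
J_n^*-nV_0=0.025\,n+\big(\tfrac1{800}+o(1)\big)\log n .
\]
The best affine encoder of the scalar game is silent at stage 1. Its cost above $V_0$ is $2\sqrt{1.06\,c_2}-c_2\approx0.051$, about twice $V_1$. Using the powers $(9,15)$ without a key would cost $0.925$ above $V_0$ per coordinate.

\section{Conclusion and Perspectives}
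\label{sec:conclusion}
For i.i.d.\ Gauss--Markov coordinates, feedback and generic scalar sensitivities, transmission and disclosure separate as the dimension grows. The disclosure schedule does not depend on the channel, and the power schedule solves a cooperative problem. Keeping the two apart costs energy $(2+o(1))\sigma_t^2\log n$ at each release stage $t$, and no encoder achieves a smaller total at this order.

When $\Rel\ne\emptyset$, we have not determined the exact value at fixed $n$, or whether it is attained. The second-order term without feedback also remains open, as does the value for non-commuting sensitivities in the presence of process noise.

\end{document}
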